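# The Stationary Law of Gram-Approximated Replica Exchange on Disconnected Implicit Manifolds, and an Exact Hessian-Free Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measure on a disconnected implicit manifold can be sampled by exchanging states between a constrained Markov chain and a chain whose constraint is relaxed with a parameter $\varepsilon$. The Jacobian of the exchange is a Gram ratio times a curvature factor. Wang and Han (2026) proposed omitting the second factor, which requires Hessians and is typically $1+O(\sqrt\varepsilon)$. We ask how the resulting sampler divides its mass among the components. For compact manifolds of any codimension, we determine its stationary law up to $O(\sqrt\varepsilon)$ in total variation. The law is asymptotically correct within each component, but the component masses solve a balance equation weighted by curvature, and they need not approach the true masses as $\varepsilon\to0$. We compute the limit for several pairs of hypersurfaces. Of two congruent ellipsoids, one can receive nearly all the mass. Finally, we construct an exchange that is exact without Hessians and has the largest possible limiting acceptance rate.

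**Keywords:** Markov chain Monte Carlo, replica exchange, implicit manifolds, metastability, asymptotic bias

## 1 Introduction

Markov chain Monte Carlo (MCMC) is often applied to distributions that live on the solution set of a system of equations, such as the configurations of a rigid molecule. Constrained samplers move along this set in small steps. When the set has several components, a further mechanism has to decide how much time the chain spends in each.

Wang and Han (2026) supply such a mechanism. They run a second chain in the ambient space, with the constraint $\xi=0$ replaced by a penalty $|\xi|^2/\varepsilon$. When this chain lies in a tube around the manifold, the two chains may trade base points. With the full Jacobian in the acceptance probability, the method is exact. Since that Jacobian involves the Hessians of all constraints, they also propose a *Gram approximation* using only gradients, and they state an $O(\sqrt\varepsilon)$ bound on its bias.

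In this work we ask which masses the approximate sampler assigns to the components as $\varepsilon\to0$. Theorem 4.1 gives the answer for every compact manifold. It shows that the rate $\sqrt\varepsilon$ holds, with a constant independent of $\varepsilon$, when the manifold is connected. For disconnected manifolds this rate is false in general. The bias is instead bounded by a multiple of the radius $\tau$ of the exchange tube, and it can persist as $\varepsilon\to0$.

The limiting masses have a geometric description. Take two congruent, strictly convex hypersurfaces with equal target mass, defined by a smoothed distance function. In the limit of small $\varepsilon$, step size and smoothing, the sampled masses are proportional to
$$\prod_{l=1}^{n-1}\bigl(1+\tau\kappa_l(p_i^*)\bigr),\qquad i=1,2,$$
where $\kappa_l(p_i^*)$ are the principal curvatures at the point of component $i$ nearest to the other component. The bias also occurs for a quartic constraint, where no Taylor correction of the Jacobian removes it. Nevertheless, Hessians are unnecessary: if each chain is projected along the normals of the *other* chain, the exact Jacobian is a Gram ratio (Theorem 4.3).

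Section 2 discusses earlier work, and Section 3 defines the sampler. Section 4 proves the general results, Section 5 evaluates them in three examples, and Section 6 discusses their scope.

## 2 Related Work

The exchange map, its Jacobian and the Gram approximation are due to Wang and Han (2026). The constant in their bias bound (their Theorem 4.5) comes from an ergodicity estimate for the joint chain, and so depends on $\varepsilon$. General perturbation bounds, such as those of Johndrow and Mattingly (2017) and Cui et al. (2022), likewise deteriorate when mixing is slow. Braun et al. (2026) address component masses by a different method, based on resampling.

That a disturbance on a rarely visited slope can change the populations of wells is the blowtorch effect of Landauer (1975); see also Maes and Netočný (2013). For non-Gibbsian diffusions, Bouchet and Reygner (2016) express the correction as an integral along a deterministic path. Rigorous results for two nondegenerate minima and one saddle appear in Nectoux (2026) and the companion paper quoted in its Theorem 2.1. Our weight $F$ is the analogue of this correction. Those results do not apply here, because our minima are manifolds, the chain makes long jumps, and the critical points between the tubes are arbitrary. Reduction to a finite chain through return times is standard (Betz and Le Roux, 2016; Berglund, 2023), as is the combination of drift and minorization (Hairer and Mattingly, 2011).

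Holmes-Cerfon (2020) and Magnani (2022) construct exact randomized moves that take a single particle on and off a constraint surface using first derivatives. Our exchange is a deterministic move of two replicas. It adapts the Jacobian cancellation and the reverse check of Zappa et al. (2018); see also Lelièvre et al. (2019).

## 3 Background

Let $\xi:\mathbb R^n\to\mathbb R^m$ with $1\le m<n$. Put $\mathcal M=\xi^{-1}(0)$, $U=|\xi|^2$ and $G=\nabla\xi^\top\nabla\xi$.

**Assumption 3.1 (Constraint and potential).**

(i) The functions $\xi$ and $V:\mathbb R^n\to\mathbb R$ are smooth, $|\xi(x)|\to\infty$ as $|x|\to\infty$, and $\int e^{-V}dx<\infty$.

(ii) The set $\mathcal M$ is nonempty, and $G$ is invertible on it.

Thus $\mathcal M$ is a compact manifold, with components $\mathcal M_1,\dots,\mathcal M_N$ and surface measure $\sigma$. Define probability measures
$$\mu\propto e^{-V}\sigma,\qquad \pi_\varepsilon\propto e^{-V-U/\varepsilon}dx,\qquad \Pi=\mu\otimes\pi_\varepsilon,\qquad \mu^0\propto(\det G)^{-1/2}\mu .$$
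The target is $\mu$, and $\mu^0$ is the weak limit of $\pi_\varepsilon$ (Fixman, 1974). Write $w_i=\mu(\mathcal M_i)$, $w_i^0=\mu^0(\mathcal M_i)$ and $\mu_i=\mu(\cdot\mid\mathcal M_i)$.

Let $\Psi(p,v)=p+\nabla\xi(p)v$. Fix $\tau_0>0$ such that $\Psi$ is a diffeomorphism near $\mathcal M\times\{|v|\le\tau_0\}$, and use $(p,v)$ as coordinates on the image $\mathcal T^0=\bigcup_j\mathcal T_j^0$. We also require that, for some $c_0>0$,
$$\nabla|v|^2\cdot\nabla U\ge c_0|v|^2,\qquad \nabla U^\top\nabla^2U\,\nabla U\ge c_0|v|^2\qquad\text{on }\mathcal T^0. \tag{1}$$
The left sides equal $4v^\top Gv+O(|v|^3)$ and $8|G^2v|^2+O(|v|^3)$, so (1) holds for all small $\tau_0$. It also holds on any tube where $\xi$ is a signed distance. The volume element is
$$dx=\sqrt{\det G(p)}\,A(p,v)\,\sigma(dp)\,dv,\qquad A(p,v)=\det\Bigl(I+\sum_l v_l\nabla^2\xi_l(p)\big|_{T_p\mathcal M}\Bigr)>0 .$$

Laplace's method gives $\pi_\varepsilon(\mathcal T_j^0)=w_j^0+O(\sqrt\varepsilon)$ and $\int_{\mathcal T^0}|v|\,d\pi_\varepsilon=O(\sqrt\varepsilon)$. The mass outside $\mathcal T^0$ is exponentially small, and the density of $\pi_\varepsilon$ is comparable to $\varepsilon^{-m/2}$ on $\{|v|\le\sqrt\varepsilon\}$.

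Between exchange attempts, each chain makes $K$ steps. Let $Q$ and $H$ be the resulting kernels of the constrained (*cold*) and relaxed (*hot*) chains.

**Assumption 3.2 (Samplers).**

(i) The kernel $Q$ is $\mu$-reversible, does not depend on $\varepsilon$, and preserves each component. For some $c,r_0>0$, it satisfies $Q(q,dq')\ge c\,\mathbf 1\{|q-q'|\le r_0\}\,\sigma(dq')$.

(ii) The hot chain is Metropolized Hamiltonian Monte Carlo for $\pi_\varepsilon$, with $L$ leapfrog steps of size $\eta\sqrt\varepsilon$, where $\eta>0$ is sufficiently small. The kernel $H$ is $\pi_\varepsilon$-irreducible.

The scale $\sqrt\varepsilon$ is the stability scale of the integrator, and irreducibility is automatic when $L=1$. Throughout, $\varepsilon$ is taken small after $K$, $L$ and $\eta$ are fixed. Constants $c,C>0$ never depend on $\varepsilon$. They may depend on $\eta$ unless stated otherwise, but an $O(\cdot)$ term that displays $\eta$ has a constant independent of $\eta$.

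### 3.1 Hamiltonian Monte Carlo

After rescaling the momentum, a hot step draws $\zeta\sim N(0,\varepsilon I)$ and runs leapfrog with step $\eta$ for the potential $U+\varepsilon V$. Let $x=x_0,\dots,x_L$ be the positions, and let $f_l=\nabla(U+\varepsilon V)(x_l)$. The proposal
$$x_L=x+L\eta\zeta-\eta^2\Bigl(\tfrac L2f_0+\sum_{l=1}^{L-1}(L-l)f_l\Bigr) \tag{2}$$
is accepted with probability $1\wedge e^{-\Delta/\varepsilon}$, where $\Delta$ is the energy error. In one leapfrog step the kinetic energy changes by $-\frac12(x_{l+1}-x_l)\cdot(f_l+f_{l+1})+\frac{\eta^2}8(|f_{l+1}|^2-|f_l|^2)$. The trapezoidal rule therefore gives, on bounded sets,
$$\Delta=\tfrac{\eta^2}8\bigl(|f_L|^2-|f_0|^2\bigr)+O\Bigl(\sum_l|x_{l+1}-x_l|^3\Bigr). \tag{3}$$
For $B>0$, call a step *$B$-regular* if $U(x)\le B+1$ and $|\zeta|^2\le2B+2$.

**Lemma 3.1 (Hot chain estimates).**

(i) *There are $\rho<1$ and a Lipschitz map $\Theta$ sending each $\mathcal T^0_j$ into itself such that, on $\mathcal T^0$,*
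$$c|v(x)|\le|v(\Theta x)|\le\rho|v(x)|,\qquad \int\bigl(|y-\Theta x|^2\wedge1\bigr)H(x,dy)\le C\varepsilon .$$

(ii) *For each $R$, we have $H(x,dy)\ge c_R\,\varepsilon^{-n/2}dy$ when $|v(x)|\le R\sqrt\varepsilon$ and $|y-x|\le R\sqrt\varepsilon$.*

(iii) *For $x$ in a given compact set and small $\eta$, a single step has density at least $e^{-C_*\eta^2/\varepsilon}$ on $\{|y-x|\le3\eta^2\}$. Here $C_*$ depends only on $L$ and a bound for $|\nabla U|$ on that set.*

(iv) *For fixed $B$, a $B$-regular step has length $O(\eta)$. A stationary step fails to be $B$-regular with probability at most $e^{-B/\varepsilon}$.*

*Proof.* Let $\Theta_1x$ be the proposal for $\zeta=0$ and $\varepsilon=0$. By (2), $\Theta_1x=x-\frac12L^2\eta^2\nabla U(x)+O(\eta^4|v|)$. Hence $|v(\Theta_1x)|\ge|v|/2$, and (1) and (3) give
$$|v(\Theta_1x)|^2\le\bigl(1-\tfrac12c_0L^2\eta^2+O(\eta^4)\bigr)|v|^2,\qquad \Delta\le\bigl(-\tfrac18c_0L^2\eta^4+O(\eta^6)\bigr)|v|^2 .$$
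Now restore $\zeta$ and $\varepsilon$, with $s=|\zeta|+\varepsilon\le1$. Each $x_l$ and $f_l$ changes by at most $Cs$, so (3) gives $\Delta\le-c|v|^2+Cs^2$. A rejection thus forces $|v|\le Cs$, and then $|x-\Theta_1x|\le Cs$. Whether or not the proposal is accepted, the new state lies within $Cs$ of $\Theta_1x$. Except with probability $C\varepsilon$, all $K$ momenta are small enough to keep the chain in $\mathcal T^0$. Iterating proves (i) with $\Theta=\Theta_1^K$.

For $x$ in a compact set and $|\zeta|\le1$, we have $\partial_\zeta x_L=L\eta(I+O(\eta^2))$. So $y$ is proposed by a momentum with $|\zeta|\le2|y-x|/(L\eta)+2L\eta|f_0|$, provided this bound is below one. In case (ii), $|\zeta|^2+\Delta\le C_R\varepsilon$. This gives the bound for one step, and convolution gives it for $K$ steps. In case (iii), $\Delta=O(\eta^4)$, so $|\zeta|^2+|\Delta|\le C_*\eta^2$. Part (iv) follows from (2), the Gaussian tail bound and the definition of $\pi_\varepsilon$. ∎

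### 3.2 The Gram Sampler

Let $\sqrt\varepsilon\le\tau\le\tau_0$. Put $\mathcal T_j=\mathcal T_j^0\cap\{|v|\le\tau\}$, $\mathcal T=\bigcup_j\mathcal T_j$ and $\mathcal D=\mathcal M\times\mathcal T$. This is the compact admissible domain obtained from the threshold on $|v|$ that Wang and Han suggest, with the projection computed exactly. On $\mathcal D$, their exchange is the involution
$$S\bigl(q,\Psi(p,v)\bigr)=\bigl(p,\Psi(q,v)\bigr).$$
By the formula for the volume element, its Jacobian is $\widehat J\,a$, where
$$\widehat J=\sqrt{\frac{\det G(q)}{\det G(p)}},\qquad a=\frac{A(q,v)}{A(p,v)},\qquad|\log a|\le C|v| .$$

Let $\pi$ be the density of $\Pi$ with respect to $\sigma\otimes dx$. The Gram exchange kernel $\widehat E$ moves $z=(q,x)$ to $Sz$ with probability
$$\widehat\alpha(z)=1\wedge\frac{\pi(Sz)}{\pi(z)}\widehat J(z),$$
and $\widehat\alpha=0$ outside $\mathcal D$. One cycle of the sampler is $\widehat P=(Q\otimes H)\widehat E$, with the exchange performed last.

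### 3.3 Challenges

Under $\Pi$, the omitted factor $a$ is typically $1+O(\sqrt\varepsilon)$. The masses of the components, however, are set by the exponentially rare paths that lead from one tube to another. These paths pass through the outer part of the tube, where $a-1$ can be of order $\tau$. We therefore need pointwise control of the stationary density in regions of exponentially small mass. Even the existence of this density requires proof, since $\widehat E$ and $Q\otimes H$ preserve different measures.

## 4 Method

### 4.1 Time Reversal of the Exchange

In this subsection and the next, constants do not depend on $\tau$. Inequalities between functions hold $\Pi$-almost everywhere, and suprema and infima are essential.

Since $\widehat J(Sz)=1/\widehat J(z)$, we have $\pi(Sz)\widehat\alpha(Sz)\widehat J(z)=\pi(z)\widehat\alpha(z)$. A change of variables shows that $\widehat E$ sends the measure $f\Pi$ to $(\widehat E^*f)\Pi$, where
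$$\widehat E^*f=\widehat\alpha\,a\,(f\circ S)+(1-\widehat\alpha)f. \tag{4}$$

Let $\mathcal D^0=\mathcal M\times\mathcal T^0$. Let $\mathcal R(z,\cdot)$ be the law of the first visit to $\mathcal D^0$, at a positive time, of the chain $Q\otimes H$. This visit occurs almost surely, and the restriction of $\mathcal R$ to $\mathcal D^0$ is $\Pi$-reversible. Define $\mathcal F=\widehat E^*\mathcal R$ on $\mathcal D^0$. For bounded $g$, conditioning on the first step and optional stopping give
$$g\Pi\text{ is }\widehat P\text{-invariant}\iff g=\mathcal Fg\text{ on }\mathcal D^0\text{ and }g=\mathcal Rg\text{ outside }\mathcal D^0. \tag{5}$$
Put $k_\varepsilon=\lceil\log\varepsilon/\log\rho\rceil$ and
$$F=\mathcal F^{k_\varepsilon}1 .$$
By (4), $F(z)$ has a direct meaning. Start the sampler with an exchange attempt at $z$, and follow it for $k_\varepsilon$ visits to $\mathcal D^0$, during which it typically descends to the manifold. Then $F(z)$ is the expected product of the omitted factors $a$ over the accepted exchanges.

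Exchanges preserve the *sectors*
$$W_{ij}=W_{ji}=(\mathcal M_i\times\mathcal T_j^0)\cup(\mathcal M_j\times\mathcal T_i^0),$$
which partition $\mathcal D^0$. For a sector $W$, write $\mathcal F_Wf=\mathbf 1_W\mathcal F(\mathbf 1_Wf)$. Let $\lambda_W$ be $\Pi$ conditioned on $W\cap\{|v|\le\sqrt\varepsilon\}$, so that $\lambda_W\le C\Pi$.

**Lemma 4.1 (Drift and maximum principle).** *For a suitable $C_1$, the function $\ell=|v|e^{C_1|v|}$ has the following properties.*

(i) *We have $\mathcal F\ell\le\rho\ell+C\sqrt\varepsilon$ and $|\mathcal F1-1|\le C\ell$. On $W$, we have $\mathcal F\mathbf 1_{\mathcal D^0\setminus W}\le C\varepsilon$.*

(ii) *Fix $R>0$. If $u$ is bounded on $W$, $\inf_Wu=0$, and $u\ge\mathcal F_Wu+t(\ell-R\sqrt\varepsilon)$ for some $t>0$, then $\lambda_W(u)\le C_R\,t\sqrt\varepsilon$.*

*Proof.* Choose $C_1$ with $|\log a|\le(1-\rho)C_1|v|$. By Lemma 3.1(i), the return to $\mathcal D^0$ is immediate and in the same sector, except with probability $C\varepsilon$. The same lemma gives $\mathcal R\ell\le\rho|v|e^{C_1\rho|v|}+C\sqrt\varepsilon$. Since $S$ preserves $v$, part (i) follows from (4).

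For (ii), we first find a fixed integer $k_0$ such that
$$\bigl(\mathcal F_W^{k_0}+\mathcal F_W^{k_0+1}\bigr)(z,\cdot)\ge c_R\lambda_W\qquad\text{if }z\in W,\ |v(z)|\le(R+1)\sqrt\varepsilon. \tag{6}$$
By Lemma 3.1(ii), one step from $z$ puts mass at least $c_R$ on $\{|v|\le\sqrt\varepsilon\}$. On that set $\widehat\alpha a\ge c$. In coordinates $(q,p,v)$, the kernel $\mathcal F_W$ therefore has density at least
$$c\,\varepsilon^{-n/2}\,\mathbf 1\bigl\{|q'-p|\le r_0,\ |p'-q|\le\sqrt\varepsilon,\ |v'|\le\sqrt\varepsilon\bigr\}$$
there. Two such steps reach every $(q'',p'',v'')$ with $|q''-q|\le r_0/2$, $|p''-p|\le r_0/2$ and $|v''|\le\sqrt\varepsilon$. The possible intermediate states have volume at least $c\varepsilon^{n-m/2}$, so the two-step density is at least $c\varepsilon^{-m/2}$. The components are compact and connected, so a fixed number of double steps gives this density on all of $(\mathcal M_i\times\mathcal T_j^0)\cap\{|v|\le\sqrt\varepsilon\}$, where $q\in\mathcal M_i$ and $p\in\mathcal M_j$. One more step gives it with $i$ and $j$ interchanged. This proves (6).

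Now choose $z$ with $u(z)\le t\sqrt\varepsilon$. The hypothesis forces $\ell(z)\le(R+1)\sqrt\varepsilon$. Iterating it gives $u\ge\mathcal F_W^ku-C_Rt\sqrt\varepsilon$ for $k\le k_0+1$. Evaluate at $z$ and apply (6). ∎

### 4.2 Convergence Properties

For $j\ne k$, define the exit measure of the hot chain by
$$\nu_{jk}(dx)=\mathbf 1_{\mathcal T_j}(x)\,\pi_\varepsilon(dx)\;\mathbb P_x\bigl(\text{the }H\text{-chain first returns to }\mathcal T\text{ in }\mathcal T_k\bigr).$$
For $W=W_{ij}$ and $W'=W_{ik}$, put $\gamma_{WW'}=w_i\,\mu_i\otimes\nu_{jk}$. For all other pairs of sectors put $\gamma_{WW'}=0$. Reversibility of $H$ gives $\gamma_{WW'}(1)=\gamma_{W'W}(1)$. By irreducibility, the pairs with $\gamma_{WW'}\neq0$ form a connected graph.

We use the Markov chain tree theorem (Freidlin and Wentzell, 2012, Chapter 6, Section 3). For irreducible rates on a finite set, the stationary weight of a state is proportional to the sum, over spanning trees directed to that state, of the product of the rates. In particular, multiplying each rate by a factor in $[e^{-t},e^t]$ changes ratios of stationary weights by $e^{O(t)}$, with a constant depending only on the number of states.

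**Theorem 4.1 (Stationary law of the Gram sampler).** *Let Assumptions 3.1 and 3.2 hold. For small $\varepsilon$ and all $\tau\in[\sqrt\varepsilon,\tau_0]$, the following statements hold.*

(i) *The kernel $\widehat P$ has a unique invariant probability measure $\widehat\Pi$, and $c\,\Pi\le\widehat\Pi\le C\,\Pi$.*

(ii) *Let $(\beta_W)$ be the unique solution of*
$$\sum_{W'}\bigl[\beta_W\gamma_{WW'}(F)-\beta_{W'}\gamma_{W'W}(F)\bigr]=0\ \text{ for all }W,\qquad\sum_W\beta_W\Pi(W)=1. \tag{7}$$
*Then*
$$\Bigl\|\widehat\Pi-\sum_W\beta_W\,\Pi|_W\Bigr\|_{\rm TV}\le C\sqrt\varepsilon .$$

(iii) *We have $\|\widehat\Pi-\Pi\|_{\rm TV}\le C\tau$. If $\mathcal M$ is connected, then $\|\widehat\Pi-\Pi\|_{\rm TV}\le C\sqrt\varepsilon$.*

*Proof.* **Step 1: an upper bound and existence.** By Lemma 4.1(i), for large $C_2$ the function $\omega=1+C_2\ell$ satisfies
$$\mathcal F\omega\le\omega-\ell+C\sqrt\varepsilon. \tag{8}$$
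Let $f\ge0$ be bounded on $\mathcal D^0$, with $\int f\,d\Pi\le1$ and $f\le\mathcal Ff+\sqrt\varepsilon$. We claim that $f\le C$. Put $M=\sup f/\omega$, and suppose $M\ge1$. The function $u=M\omega-f$ is nonnegative, satisfies $u\ge\mathcal Fu+M(\ell-C\sqrt\varepsilon)$, and has infimum zero on some sector $W$. Lemma 4.1(ii) gives
$$M-C\le\lambda_W(u)\le CM\sqrt\varepsilon,$$
which proves the claim.

The operator $\mathcal F$ preserves $\Pi$-integrals. Hence the averages $g_k=k^{-1}\sum_{l<k}\mathcal F^l1$ satisfy $\int g_k\,d\Pi=\Pi(\mathcal D^0)$, $g_k\le\mathcal Fg_k+1/k$ and $\|g_k-\mathcal Fg_k\|_{L^1}\le2/k$. By the claim they are uniformly bounded for large $k$. A weak-\* limit point is a nonzero fixed point of $\mathcal F$. Extending it by (5) and normalizing gives an invariant probability measure $\widehat\Pi$ with bounded density.

**Step 2: flatness within sectors.** Let $g\Pi$ be any invariant probability measure with $g$ bounded. Step 1 and (5) give $g\le C$. Fix $W$, and set
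$$b_W=\lambda_W(g),\qquad M_\pm=\sup_W(\pm g-C_3\ell),\qquad u_\pm=M_\pm+C_3\ell\mp g .$$
We have $|M_\pm|\le\sup g$ for any $C_3>0$. By Lemma 4.1(i), if $C_3$ is large then
$$u_\pm-\mathcal F_Wu_\pm\ge C_3\bigl((1-\rho)\ell-C\sqrt\varepsilon\bigr)-C(\ell+\varepsilon)\ge\ell-C'\sqrt\varepsilon .$$
Lemma 4.1(ii) yields $M_\pm\le\pm b_W+C\sqrt\varepsilon$. Therefore
$$|g-b_W|\le C(\ell+\sqrt\varepsilon)\quad\text{on }W. \tag{9}$$
Integrating gives
$$\Bigl\|g\Pi-\sum_Wb_W\Pi|_W\Bigr\|_{\rm TV}\le C\sqrt\varepsilon,\qquad \sum_Wb_W\Pi(W)=1+O(\sqrt\varepsilon). \tag{10}$$

**Step 3: the density in the whole tube.** Let $k\le k_\varepsilon$. By (8), $\mathcal F^k1\le(1+C\sqrt\varepsilon)^k\omega\le C$. Iterating Lemma 4.1(i) then gives $\mathcal F^k\ell\le C(\rho^k+\sqrt\varepsilon)$, and $\mathcal F^k\mathbf 1_{\mathcal D^0\setminus W}\le Ck\varepsilon$ on $W$. Together with (9), these bounds give
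$$|g-b_WF|=\bigl|\mathcal F^{k_\varepsilon}(g-b_W)\bigr|\le C\sqrt\varepsilon\quad\text{on }W. \tag{11}$$
Summing the bounds on $\mathcal F^l(\mathcal F1-1)$ over $k\le l<k_\varepsilon$ also gives
$$|F-\mathcal F^k1|\le C\bigl(\rho^k+k_\varepsilon\sqrt\varepsilon\bigr). \tag{12}$$
At its $l$-th visit to $\mathcal D^0$, the sampler satisfies $\mathbb E|v_l|\le\rho^l\tau_0+C\sqrt\varepsilon$. Jensen's inequality gives $F\ge\exp(-C\sum_{l<k_\varepsilon}\mathbb E|v_l|)$. Thus $c\le F\le C$.

**Step 4: balance between sectors.** The equivalence (5) remains true with $\mathcal D$ and its return kernel in place of $\mathcal D^0$ and $\mathcal R$. Integrate the resulting equation over $W\cap\mathcal D$. Since exchanges preserve this set and the return kernel is reversible,
$$\sum_{W'}\bigl[\gamma_{WW'}(g)-\gamma_{W'W}(g)\bigr]=0. \tag{13}$$

Order the numbers $b_W$ as $b_{(1)}\ge b_{(2)}\ge\cdots$. By (10), $b_{(1)}\ge1/2$. Sum (13) over the first $s$ sectors. There must be a sector $W$ among them, and a sector $W'$ among the rest, with $\gamma_{WW'}\ne0$ and $\gamma_{WW'}(g)\le\gamma_{W'W}(g)$. These two measures have equal mass, so (11) gives $c\,b_{(s)}\le Cb_{(s+1)}+C\sqrt\varepsilon$. By induction every $b_W\ge c$. Then (11) and (5) give $g\ge c$.

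Equation (13) says that $(b_W)$ is stationary for the rates $\gamma_{WW'}(g)/b_W$. By (11), these rates equal $e^{O(\sqrt\varepsilon)}\gamma_{WW'}(F)$. The tree theorem and (10) give $b_W=\beta_W+O(\sqrt\varepsilon)$, which proves (ii). By (9), the same rates equal $e^{O(\tau)}\gamma_{WW'}(1)$. The rates $\gamma_{WW'}(1)$ are symmetric, so $b_W=1+O(\tau)$. If there is only one sector, (10) gives $b_W=1+O(\sqrt\varepsilon)$. This proves (iii).

**Step 5: uniqueness.** Let $\Pi'$ be any invariant probability measure. By irreducibility of $H$ and Lemma 3.1(i), the sampler reaches $\{|v|\le C\sqrt\varepsilon\}$ with positive probability from every state. The proof of (6) is pointwise and uses only immediate returns, so it also applies to $\widehat E(Q\otimes H)$. Hence $\Pi'$ dominates a positive multiple of $\lambda_W\widehat E$ for some $W$, and so $\Pi'\wedge\widehat\Pi\neq0$. This minimum of invariant measures is invariant and has bounded density. By Steps 2–4, its density is bounded below. Thus no two invariant probability measures are mutually singular, which implies uniqueness. ∎

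Write $\widehat w_i=\widehat\Pi(\mathcal M_i\times\mathbb R^n)$ for the long-run fraction of cold samples in $\mathcal M_i$. The theorem shows that the cold marginal is within $O(\sqrt\varepsilon)$ of $\sum_i\widehat w_i\mu_i$, where
$$\widehat w_i=w_i\sum_j\beta_{W_{ij}}w_j^0+O(\sqrt\varepsilon).$$

### 4.3 Two Hypersurfaces

Now fix $\tau$, and let $m=1$ and $N=2$. Each $\mathcal M_i$ separates $\mathbb R^n$ into two parts. Choose the sign of $\xi$ to be positive in the region between the two hypersurfaces, so that $v>0$ is the side on which the other component lies.

Let $\Gamma$ be the common mass of $\nu_{12}$ and $\nu_{21}$. Put $\bar\nu_1=\nu_{12}/\Gamma$, $\bar\nu_2=\nu_{21}/\Gamma$ and $F_{ij}=\int F\,d(\mu_i\otimes\bar\nu_j)$. The three sectors form a path, so (7) reads $\beta_{W_{11}}F_{11}=\beta_{W_{12}}F_{12}$ and $\beta_{W_{22}}F_{22}=\beta_{W_{12}}F_{21}$. Hence
$$\frac{\widehat w_1}{\widehat w_2}=\frac{w_1}{w_2}\cdot\frac{w_1^0F_{12}/F_{11}+w_2^0}{w_1^0+w_2^0F_{21}/F_{22}}+O(\sqrt\varepsilon). \tag{14}$$

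A *crossing* is an excursion of the stationary $H$-chain between consecutive visits to $\mathcal T$ that lie in different tubes. Crossings in each direction start at rate $\Gamma$. We use two consequences of stationarity.

(a) If an event of probability $P$ forces a crossing to start within a fixed window of $t$ times, then $\Gamma\ge P/(2t)$.

(b) Crossings during which a time translate of an event $E$ occurs start at rate at most $K\,\mathbb P(E)$. Here translates are by single HMC steps.

The first is a union bound. For the second, shift the occurrence of $E$ into the first cycle, and note that at most one crossing is in progress at any time.

**Lemma 4.2 (Exit through the wall).** *There is $C_4$, independent of $\eta$, such that for small $\eta$ we have $\bar\nu_i(v\ge\tau-C_4\eta)\to1$ as $\varepsilon\to0$.*

*Proof.* Along a segment from $\mathcal M_1$ to $\mathcal M_2$, place $O(\eta^{-2})$ balls of radius $\eta^2$, with consecutive centers at most $\eta^2$ apart and with the number of gaps divisible by $K$. Lemma 3.1(iii) bounds from below the probability of visiting them in turn. By (a), $\Gamma\ge e^{-B_0/\varepsilon}$ with $B_0$ independent of $\eta$.

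Take $B=B_0+1$. By (b) and Lemma 3.1(iv), all but a vanishing fraction of crossings consist of steps of length $O(\eta)$. Such a crossing cannot jump over a tube. It must therefore leave its tube on the side $v>\tau$, from within $O(\eta)$ of that wall. ∎

**Theorem 4.2 (Curvature formula).** *Suppose in addition that $\xi$ is the signed distance on $\mathcal T^0$, that $V$ is constant on each $\mathcal T_i^0$, and that $Q$ preserves continuous functions. Define*
$$\Lambda_i=\int\log A(p,\tau)\,\mu_i(dp),\qquad \theta_i=e^{-\Lambda_i/2}\Bigl(\int\frac{\bar\nu_i(dx)}{A(p(x),\tau)}\Bigr)^{-1}.$$
*Then*
$$\limsup_{\varepsilon\to0}\Bigl|\frac{\widehat w_1}{\widehat w_2}-\frac{w_1\theta_1}{w_2\theta_2}\Bigr|=O(\eta).$$

Here $A(p,\tau)=\prod_l(1+\tau\kappa_l(p))$, where $\kappa_l$ are the principal curvatures, taken positive for the outward normal of a convex body.

*Proof.* On $\mathcal T^0$ we have $G=1$ and $U=v^2$. Every exchange in $\mathcal D$ is therefore accepted. Moreover $\Theta\Psi(p,v)=\Psi(p,\rho v)$ for a constant $\rho$ with $1-\rho=O(\eta^2)$.

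Start from $q\in\mathcal M_i$, $p\in\mathcal M_j$ and $|v|\le\tau$. Let $(p_0,p_2,\dots)$ and $(p_1,p_3,\dots)$ be independent $Q$-chains with $p_0=p$ and $p_1=q$. Lemma 3.1(i) and the continuity assumption show, by induction on $k$, that
$$\mathcal F^k1\longrightarrow\mathbb E\prod_{l=0}^{k-1}\frac{A(p_{l+1},\rho^lv)}{A(p_l,\rho^lv)}\qquad(\varepsilon\to0),$$
uniformly on $\mathcal D$. Regrouping the product and using (12), we find that $F$ converges uniformly to
$$\frac1{A(p,v)}\,\mathbb E\exp\sum_{l\ge1}\varphi_l(p_l),\qquad\varphi_l=\log A(\cdot,\rho^{l-1}v)-\log A(\cdot,\rho^lv).$$

We have $\varphi_l=O(\eta^2\rho^l)$, $\varphi_{l+1}-\varphi_l=O(\eta^4\rho^l)$ and $\sum_l\varphi_l=\log A(\cdot,v)$. Since $1-\rho$ is comparable to $\eta^2$, the even and the odd $\varphi_l$ each sum to $\frac12\log A(\cdot,v)+O(\eta^2)$. By Assumption 3.2(i), $Q$ is uniformly geometrically ergodic on each component. Thus $\sum_l\varphi_l(p_l)$ is uniformly bounded, has variance $O(\eta^2)$, and has mean
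$$\tfrac12\int\log A(\cdot,v)\,d(\mu_i+\mu_j)+O(\eta^2).$$
Lemma 4.2 now gives $F_{ij}=e^{\Lambda_i/2}/\theta_j+O(\eta)+o(1)$. Substitute this into (14). ∎

### 4.4 An Exact Exchange without Hessians

Curvature enters the Jacobian of $S$ because the direction of projection varies with the point being projected. We remove this dependence by projecting the hot state along the normals at the cold state. Fix a symmetric $n\times n$ matrix $\Sigma$, and put $X(p,q)=\nabla\xi(p)^\top\Sigma\,\nabla\xi(q)$. The default choice is $\Sigma=I$.

**Algorithm 1 (Crossed exchange).** Given $(q,x)$:

1. Solve $\xi(x-\Sigma\nabla\xi(q)u)=0$ by Newton's method from $u=0$. Put $p=x-\Sigma\nabla\xi(q)u$ and $X=X(p,q)$. Reject if the solver fails or $X$ is singular.
2. Put $u'=X^{-\top}Xu$ and $x'=q+\Sigma\nabla\xi(p)u'$.
3. Reject unless Step 1, applied to $(p,x')$, returns $u'$.
4. Move to $(p,x')$ with probability
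$$1\wedge\frac{\pi(p,x')}{\pi(q,x)}\sqrt{\frac{\det G(p)}{\det G(q)}} .$$

As usual, a convergent solver is taken to return an exact root. Let $\alpha_*$ be the total mass of $(\mu\otimes\mu^0)\wedge(\mu^0\otimes\mu)$.

**Theorem 4.3 (Exactness and optimality).** *Let Assumption 3.1 hold.*

(i) *Algorithm 1 is $\Pi$-reversible for every $\varepsilon>0$.*

(ii) *If $\det X\ne0$ almost everywhere on $\mathcal M\times\mathcal M$, its mean acceptance rate tends to $\alpha_*$ as $\varepsilon\to0$. This condition holds for almost every symmetric $\Sigma$.*

(iii) *For any $\Pi$-invariant moves $(q,x)\mapsto(q',x')$ and any $\delta_\varepsilon\to0$, the stationary probability that $|q'-x|+|x'-q|\le\delta_\varepsilon$ has upper limit at most $\alpha_*$. The exchange $S$ with its exact Jacobian attains $\alpha_*$ only if $G$ is constant on $\mathcal M$.*

*Proof.* Consider the maps
$$Y(q,p,u)=\bigl(q,\ p+\Sigma\nabla\xi(q)u\bigr),\qquad\iota(q,p,u)=(p,q,X^{-\top}Xu).$$
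Since $X(q,p)=X(p,q)^\top$, the map $\iota$ is an involution, and its Jacobian is one. The differential of $Y$ is block triangular. In the orthonormal normal frame $\nabla\xi(p)G(p)^{-1/2}$, the columns of $\Sigma\nabla\xi(q)$ have normal components $G(p)^{-1/2}X$. So $Y$ has Jacobian $|\det X|/\sqrt{\det G(p)}$.

On the set of states that pass Step 3, the proposal is an involution. On each of countably many measurable pieces of this set it equals $Y\circ\iota\circ Y^{-1}$, for a local inverse of $Y$. The factors $|\det X|$ cancel, leaving the Jacobian $\sqrt{\det G(p)/\det G(q)}$. Step 4 is thus the Metropolis rule for an involution (Tierney, 1998), which proves (i).

For (ii), write $x=\Psi(p_0,\sqrt\varepsilon y)$. Under $\Pi$, the law of $(q,p_0,y)$ converges in total variation to a multiple of
$$\mu(dq)\,\mu(dp_0)\,\phi_{p_0}(y)\,dy,\qquad\phi_p(y)=\sqrt{\det G(p)}\;e^{-|G(p)y|^2}. \tag{15}$$
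Fix a triple with $\det X(p_0,q)\ne0$. For small $\varepsilon$, both Newton iterations converge to their locally unique roots, which are $O(\sqrt\varepsilon)$. Hence Step 3 is passed. Moreover,
$$\xi(x')=X^\top u'+O(\varepsilon)=Xu+O(\varepsilon)=\xi(x)+O(\varepsilon),$$
so $U(x')-U(x)=O(\varepsilon^{3/2})$. The acceptance probability tends to $1\wedge\sqrt{\det G(p_0)/\det G(q)}$, whose mean under $\mu\otimes\mu^0$ is $\alpha_*$.

For fixed $p$ and $q$, $\det X$ is a nonzero polynomial in $\Sigma$. To see this, take a basis $(e_k)$ of the intersection of the two normal spaces, and extend it to bases of each by vectors $(h_l)$ and $(h_l')$. All these vectors are independent. A symmetric form pairing only $e_k$ with $e_k$ and $h_l$ with $h_l'$ makes $X$ invertible. Fubini's theorem completes (ii).

For (iii), restrict the law of $(q,x)$ to the stated event and take a weak limit point. Since both $(q,x)$ and $(q',x')$ have law $\Pi$, this limit is dominated by both $\mu\otimes\mu^0$ and $\mu^0\otimes\mu$. Its mass is therefore at most $\alpha_*$.

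By (15), the limiting acceptance rate of $S$ is a constant times $\iiint\phi_p\wedge\phi_q\,dy\,d\mu\,d\mu$. The number $\alpha_*$ is the same constant times $\iint(\int\phi_p)\wedge(\int\phi_q)\,d\mu\,d\mu$. Equality requires that, for almost every pair, one of $\phi_p,\phi_q$ dominates the other. If $\phi_p\le\phi_q$, evaluation at zero gives $\det G(p)\le\det G(q)$, and integration gives the reverse inequality. Then the integrals agree, so $\phi_p=\phi_q$ and $G(p)=G(q)$. ∎

## 5 Case Studies

In the following examples $\tau$ is fixed. Limits are taken first as $\varepsilon\to0$ and then as $\eta\to0$, in the sense of Theorem 4.2. In particular, a nonzero limiting bias persists as $\varepsilon\to0$ for every sufficiently small fixed $\eta$.

### 5.1 A Polynomial Constraint

Let $\xi(x)=(|x|^2-1)(2-|x|^2)$ on $\mathbb R^n$, $n\ge2$, with any admissible $V$. Let $\mathcal M_1$ be the inner sphere.

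**Proposition 5.1 (Inconsistency).** *For small $\tau_0$ and every $\tau\in(0,\tau_0]$,*
$$\frac{\widehat w_1}{\widehat w_2}\longrightarrow\frac{w_1}{w_2}\bigl(1+(D-1)w_1^0\bigr),\qquad D=\Bigl(\frac{1+2\tau}{1-2\tau}\Bigr)^{n-1}>1 .$$

*Proof.* Over $\mathcal M_1$ we have $\Psi(p,v)=(1+2v)p$, $A=(1+2v)^{n-1}$ and $U=16v^2+O(|v|^3)$. Over $\mathcal M_2$ we have $\Psi(p,v)=(1-2v)p$, $A=(1-2v)^{n-1}$ and $U=64v^2+O(|v|^3)$.

Start with $\tau/2\le v\le\tau$. By Lemma 3.1(i), $|v|$ stays bounded away from zero during any fixed number of cycles, with probability tending to one. An exchange that moves the hot chain from the outer to the inner tube is then accepted, and the opposite exchange is rejected, with probability tending to one. Exchanges within one sphere have $a=1$. By (12) and Lemma 4.2, $F_{12}\to D$, while $F_{11}$, $F_{21}$ and $F_{22}$ tend to one. Apply (14). ∎

Thus the bound in Theorem 4.5 of Wang and Han (2026) cannot hold with a constant independent of $\varepsilon$.

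Higher-order approximations fail in the same way. Suppose the sampler uses $\widehat J\,\widetilde A(q,v)/\widetilde A(p,v)$, where $\log\widetilde A$ is the Taylor polynomial of $\log A$ of degree $d$ in $v$. The proofs of Theorem 4.1 and Proposition 5.1 apply unchanged, with $A/\widetilde A$ in the definition of $a$. They give
$$\log D=2(n-1)\sum_{l>d,\ l\text{ odd}}\frac{(2\tau)^l}{l}>0 .$$

### 5.2 Concentric Spheres

Apply Theorem 4.2 to concentric spheres of radii $r_1<r_2\le3r_1$, with $\tau<(r_2-r_1)/2$. The function $A(\cdot,\tau)$ is constant on each sphere, so $\theta_i$ is its square root. Hence
$$\frac{\widehat w_1}{\widehat w_2}\longrightarrow t\,\frac{w_1}{w_2},\qquad t=\Bigl(\frac{1+\tau/r_1}{1-\tau/r_2}\Bigr)^{(n-1)/2}.$$

For the uniform target, $w_i\propto r_i^{n-1}$. As the tubes widen to fill the gap, the limit tends to $\sqrt{w_1/w_2}$. The sampler then weights the spheres by the square roots of their areas.

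If instead the two values of $V$ are chosen so that $w_1/w_2=t^{-1/2}$, the sampler interchanges the two masses. Since $t\to\infty$ with $n$, the limiting total variation error can be arbitrarily close to one.

### 5.3 Convex Bodies

Let $\mathcal M_1$ and $\mathcal M_2$ bound disjoint smooth strictly convex bodies, with signed distances $d_1$ and $d_2$. Their distance $2d_*$ is attained at a unique pair $p_1^*,p_2^*$, with midpoint $x^*$. Under the hypotheses of Theorem 4.2, suppose that outside the bodies
$$\xi=\tfrac12\bigl(d_1+d_2-\chi_\delta(d_1-d_2)\bigr),$$
where $\chi_\delta$ is smooth and convex, and $\chi_\delta(t)=|t|$ for $|t|\ge\delta$. In that region, $|\nabla\xi|\le1$ and $|\xi-\min_id_i|\le\delta$.

**Proposition 5.2 (Curvature at the facing points).** *As $\varepsilon\to0$, then $\eta\to0$, then $\delta\to0$,*
$$\frac{\widehat w_1}{\widehat w_2}\longrightarrow\frac{w_1\,A(p_1^*,\tau)\,e^{-\Lambda_1/2}}{w_2\,A(p_2^*,\tau)\,e^{-\Lambda_2/2}} .$$

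*Proof.* Fix $r>0$. By Theorem 4.2 and symmetry, it suffices to show that $\bar\nu_1(|p-p_1^*|>r)\to0$ as $\varepsilon\to0$, once $\delta$ and then $\eta$ are small. In this proof $C$ is independent of $\delta$ and $\eta$, and $p(x)$ denotes the nearest point of $\mathcal M_1$.

We first show that
$$\Gamma\ge e^{-(d_*^2+C\delta)/\varepsilon}. \tag{16}$$
The ball of radius $\eta^2$ about $x^*$ has mass at least $e^{-(d_*^2+\delta)/\varepsilon}$. By Lemma 3.1(iii), the chain can be steered from this ball a distance $2\delta$ toward either $p_i^*$, through $O(\delta/\eta^2)$ such balls, with probability at least $e^{-C\delta/\varepsilon}$. Beyond that point $U=d_i^2$, so the proof of Lemma 3.1(i) applies. With probability tending to one, the chain descends to $\mathcal T_i$ within a time independent of $\varepsilon$. By reversibility, the past and the future are conditionally independent copies of the chain. Sending one to each tube and using (a) proves (16).

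By reversibility, $\bar\nu_1$ is the law of the endpoint of a crossing from $\mathcal T_2$ to $\mathcal T_1$. The point $x^*$ is the only one with $\max_id_i\le d_*$. We may therefore choose $s\in(0,1)$ such that $\max_id_i(x)\le d_*+2s$ implies $|p(x)-p_1^*|\le r/2$. Take $\delta$ much smaller than $s$, and let $B=(d_*+1)^2$. By (b), Lemma 3.1(iv) and (16), we may discard crossings that contain a step that is not $B$-regular, or a point with $\min_id_i>d_*+s$.

In any remaining crossing, consider the state just after the last one with $d_2-d_1\le2\delta$. It lies in
$$Z=\{2\delta\le d_2-d_1\le3\delta,\ d_1\le d_*+s\}.$$
Since $d_1+d_2\ge2d_*$, we have $\pi_\varepsilon(Z)\le e^{-(d_*^2-C\delta)/\varepsilon}$. From then on, the crossing stays in the compact set
$$\Omega=\{d_2-d_1\ge2\delta,\ \tau/2\le d_1\le d_*+s\},$$
near which $U=d_1^2$.

Let $h$ be a smooth function on $\mathcal M_1$ that vanishes within $r/2$ of $p_1^*$ and equals $d_*+2$ beyond distance $r$. Put $\psi=b\,(d_1+h\circ p)$. On $\Omega$ we have $\nabla\psi\cdot\nabla U=2bd_1\ge b\tau$. Choose $b>0$, independently of $\delta$ and $\eta$, so that $|\nabla\psi|^2\le b\tau/2$ there. For a regular step from $\Omega$, (2) gives
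$$\psi(x_L)-\psi(x)\le L\eta\,\nabla\psi\cdot\zeta-\tfrac12L^2\eta^2b\tau+C\bigl(\eta^2|\zeta|^2+\eta^4+\varepsilon\bigr).$$
A Gaussian integral yields
$$\mathbb E\bigl[e^{(\psi(x_L)-\psi(x))/\varepsilon};\ \text{regular}\bigr]\le C\exp\Bigl(-\frac{L^2\eta^2}{2\varepsilon}\Bigl(\frac{b\tau}2-C\eta^2\Bigr)\Bigr)\longrightarrow0 .$$
The rejection probability also tends to zero uniformly on $\Omega$, by the proof of Lemma 3.1(i). Hence $e^{\psi/\varepsilon}$ is a supermartingale for the chain killed at an irregular step or on leaving $\Omega$.

We have $\psi\le b(d_*+1)$ on $Z$, and $\psi\ge b(d_*+2)$ at points of $\Omega$ with $|p-p_1^*|>r$. By the maximal inequality and (b), the remaining crossings that end at such a point have rate at most $K\pi_\varepsilon(Z)e^{-b/\varepsilon}$. By (16), this is $o(\Gamma)$ when $2C\delta<b$. ∎

For congruent bodies and the uniform target, $w_1=w_2$ and $\Lambda_1=\Lambda_2$, which gives the formula of Section 1. As an example, take two ellipsoids with semi-axes $(2,1,\dots,1)$, one unit apart, with a tip of the first facing the equator of the second. The principal curvatures at the facing points are $(2,\dots,2)$ and $(\frac14,1,\dots,1)$. With $\tau=2/5$,
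$$\frac{\widehat w_1}{\widehat w_2}\longrightarrow\frac{18}{11}\Bigl(\frac97\Bigr)^{n-2}.$$
The true mass of the first component is one half. Its sampled mass is about $62\%$ in the plane, and exceeds $99\%$ for $n=20$.

## 6 Discussion

We have determined the stationary law of the Gram sampler up to $O(\sqrt\varepsilon)$. Its remaining error lies entirely in the masses of the components, so diagnostics applied within a component will not reveal it. Symmetric benchmarks can also hide it. In the tetrahedral example of Wang and Han, $O(3)$ preserves $\xi$ and acts transitively on $\mathcal M$, so $a\equiv1$ and the approximation is exact.

Their sampler with the full Jacobian has no such bias. If Hessians are to be avoided, our results give two remedies. One may shrink the threshold $\tau$ to a constant multiple of $\sqrt\varepsilon$, which restores the rate $\sqrt\varepsilon$ by Theorem 4.1(iii). Alternatively, one may use the crossed exchange, which is exact for every $\varepsilon$.

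Our analysis concerns a compact manifold and a single relaxed chain. With a ladder of relaxation parameters, crossings take place at the upper levels, and the formulas of Section 5 need not apply. The optimality in Theorem 4.3 is asymptotic for a fixed manifold, and a poorly conditioned $X$ may require very small $\varepsilon$. Both the ladder and the dependence on dimension are left for future work.
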